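# A Four-Fifths Law for Wasserstein Approximation of Log-Concave Posteriors

Claude

*Autonomous unpublished manuscript*

## Abstract

Fitting a Gaussian in the $L_2$ Wasserstein distance (WD), as quantile propagation (QP) does, gives smaller variances than moment matching. We ask how much variance has to be given up in high dimensions. We prove that every log-concave random vector with covariance $C$, in any dimension, is the sum of a Gaussian vector with covariance $\frac45C$ and an uncorrelated remainder. One coupling therefore gives correlation $2/\sqrt5\approx0.894$ for all linear functionals at once, and the exponential law rules out any constant above $0.9032$. For a Gaussian process posterior with prior covariance $K$ and any log-concave likelihood, the covariance of the remainder can be reduced to $\frac15(C-CK^{-1}C)$. The proof chooses the ground metric of the transport problem by an equilibrium argument, which turns a trace inequality into a matrix inequality. Consequences include a dimension-free converse to Gelbrich's bound and polynomial approximations that are accurate in every direction. We also show that the Euclidean WD fit can lose almost all the variance of a prediction, and that the variance ordering between QP and expectation propagation can fail at their fixed points.

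## 1 Introduction

Gaussian process (GP) models with non-Gaussian likelihoods have intractable posteriors, and most deterministic inference methods replace the posterior by a Gaussian. Expectation propagation (EP) [15] does so by matching moments locally. Zhang, Walder, Bonilla, Rizoiu and Xie [22] proposed quantile propagation (QP), which minimizes the $L_2$ Wasserstein distance (WD) instead. They showed that a single QP update has the mean of the EP update and at most its variance. They observed only small differences in practice, and left the comparison of fixed points open.

Their analysis concerns one site at a time. The object to be approximated is a whole posterior process, which is later queried at arbitrary inputs. Can such a process always be coupled closely to a Gaussian one? How much of its variance does the Gaussian part carry?

A bound on the WD alone does not answer these questions. The WD adds errors over all directions, so it can hide a complete failure in the direction needed for a particular prediction. We need one coupling that works in every direction.

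**Contributions.** We construct such a coupling for every log-concave distribution. This covers the probit, logistic, Heaviside, Laplace and log-link Poisson likelihoods, with no restriction on the number of observations or the conditioning of the kernel matrix.

First, in Section 4, we state the *four-fifths law*: at least $4/5$ of the covariance of a log-concave vector, in the positive semidefinite order, belongs to a Gaussian component. The best possible fraction is at most $0.8158$. We deduce bounds for all predictions of a GP posterior and a converse to Gelbrich's inequality. We also find that a QP update exceeds the EP site precision by at most 25%.

Second, in Section 5, we prove the stronger theorem behind the law. Every log-concave distribution is the image of a Gaussian under a map whose nonlinearity is bounded in each direction by the variance in that direction.

Finally, in Section 6, we give two counterexamples. The Gaussian nearest to a classification posterior in Euclidean WD can be arbitrarily overconfident at a test input. A QP fixed point can also have a larger predictive variance than an EP fixed point, which answers the question of [22] in the negative.

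## 2 Related Work

Gelbrich [11] bounds the WD from below by the WD between Gaussians with the same first two moments. Wang and Wei [21] study the WD-nearest Gaussian and show that it differs from the moment-matched one. Paty and Cuturi [17] consider couplings that are good on every low-dimensional subspace. These works do not bound the approximation error over the log-concave class.

For an isotropic law in $\mathbb R^n$ with Poincaré constant $C_P$, the squared WD to the standard Gaussian is at most $(C_P-1)n$ [8]. The recent proofs of the Kannan–Lovász–Simonovits (KLS) conjecture [3, 19] make $C_P$ bounded on the log-concave class. However, the exponential law has $C_P=4$, and there this bound is worse than the cost of an independent coupling. The sharp entropy bound announced in [16] controls a determinant, which is again an average over directions. Bizeul and Klartag [2] compare all norms of a log-concave vector with those of a Gaussian, losing $\sqrt{\log n}$ times the KLS constant. We use none of these results.

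Our analytic input comes from another line of work. Kolesnikov [13] studied the diffusion operator obtained by differentiating the Monge–Ampère equation. Chen and Klartag [6] symmetrized the resulting third-derivative terms to prove a sharp trace bound for the moment map, and Letwin [14] proved a weighted version. Closest to us, Kipp and Milman [12] use the Brenier map from the Gaussian, in a specially chosen linear position, to prove the slicing theorem. Proposition 3 below is an instance of this method with the curvature of the prior retained, and we claim no novelty for that calculation.

Our contribution is the passage from traces to matrices, and what follows from it. The fixed-point device is adapted from the Gale–Nikaido–Debreu lemma on market equilibria [10].

## 3 Prerequisites

### 3.1 Gaussian Process Models

Let $f$ have a centered GP prior with kernel $k$. Let $\mathbf f\in\mathbb R^n$ collect its values at the training inputs, with prior covariance $K$.

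**Definition 1.** For $\Lambda\succeq0$, a law on $\mathbb R^n$ is *$\Lambda$-log-concave* if it has a density $\exp(-\frac12x^{\mathsf T}\Lambda x-V(x))$ with $V:\mathbb R^n\to(-\infty,\infty]$ convex.

The case $\Lambda=0$ is ordinary log-concavity. If $K\succ0$ and the likelihood is log-concave in $\mathbf f$, the posterior is $K^{-1}$-log-concave.

### 3.2 Expectation and Quantile Propagation

Both algorithms replace the $i$th likelihood factor by a site $\exp(\nu_if_i-\tau_if_i^2/2)$, which gives a Gaussian approximation $q$. Dividing the $i$th marginal of $q$ by its site gives the *cavity*. Multiplying the cavity by the true factor gives the *tilted* law $\widetilde q$.

An update makes the marginal of $q$ equal to a Gaussian projection of $\widetilde q$. EP uses the moment-matched Gaussian and QP the WD-nearest one. The two have the same mean, and by [22, Appendix E],

$$\sigma_{\rm EP}^2-\sigma_{\rm QP}^2=\min_{\mathcal N\text{ Gaussian}}W_2^2(\widetilde q,\mathcal N).\tag{1}$$

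A *fixed point* is a choice of sites for which $q$ and the cavities are proper and no update changes $q$.

### 3.3 Wasserstein Distance

For a ground metric $Q\succ0$, write $W_Q^2(\mu,\nu)=\inf\mathbb E(X-Y)^{\mathsf T}Q(X-Y)$, with the infimum over couplings. The choice $Q=I$ gives $W_2$. Let $\gamma=\mathcal N(0,I_n)$ and $Z\sim\gamma$. The *Brenier map* of $\mu$ is the gradient of a convex function that pushes $\gamma$ to $\mu$. It is the multivariate form of quantile matching.

**Proposition 1.**

(a) [20, Corollary 5.23] If $\mu_i\to\mu$ in $W_2$, their Brenier maps converge in $\gamma$-probability. Since their norms converge, they also converge in $L^2(\gamma)$.

(b) [5, 7] If $\mu$ has density $e^{-U}$ with $U$ smooth and $\alpha I\preceq\nabla^2U\preceq\beta I$ for some $\alpha>0$, its Brenier map $T$ is smooth and $\beta^{-1/2}I\preceq\nabla T\preceq\alpha^{-1/2}I$.

Talagrand's inequality and the Gaussian log-Sobolev inequality together give the following.

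**Proposition 2.** [1] If $\nu$ has a positive, locally Lipschitz density $\rho$ relative to $\mathcal N(0,vI)$, then $W_2^2(\nu,\mathcal N(0,vI))\le v^2\,\mathbb E_\nu|\nabla\log\rho|^2$.

### 3.4 Hermite Expansions

A map $S\in L^2(\gamma;\mathbb R^n)$ has an orthogonal expansion $S=\sum_{j\ge0}S_j$ into Hermite polynomials of degree $j$. Put $C_j(S)=\mathbb E[S_jS_j^{\mathsf T}]$, so that $\operatorname{Cov}S(Z)=\sum_{j\ge1}C_j(S)$. When the series converge, define

$$D(S)=\sum_j jC_j(S),\qquad B(S)=\sum_j j(j-1)C_j(S).$$

The standard Sobolev identities are

$$D(S)=\mathbb E[\nabla S\,\nabla S^{\mathsf T}],\qquad \theta^{\mathsf T}B(S)\theta=\mathbb E\|\nabla^2(\theta^{\mathsf T}S)\|_F^2 .$$

Thus $B(S)$ measures the nonlinearity of $S$ in each direction. Since $1\le j\le1+j(j-1)/2$ for $j\ge1$,

$$\operatorname{Cov}S(Z)\preceq D(S)\preceq\operatorname{Cov}S(Z)+\tfrac12B(S).\tag{2}$$

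The space $W^{1,2}(\gamma)$ has squared norm $\sum_j(1+j)\operatorname{tr}C_j$. We have $\sum_{j>J}j\operatorname{tr}C_j\le\operatorname{tr}B/J$. Hence a sequence that converges in $L^2(\gamma)$ with $\operatorname{tr}B$ bounded also converges in $W^{1,2}(\gamma)$.

## 4 The Four-Fifths Law

**Theorem 1.** *Let $\mu$ be $\Lambda$-log-concave on $\mathbb R^n$, with mean $m$ and covariance $C$. Then $X\sim\mu$ can be realized as $X=Y+R$, where*

$$Y\sim\mathcal N\!\left(m,\ \tfrac45C+\tfrac15C\Lambda C\right),\qquad \operatorname{Cov}(Y,R)=0,\qquad \operatorname{Cov}R=\tfrac15(C-C\Lambda C).$$

*Proof.* See Section 5.2. ∎

Taking $\Lambda=0$, every nonzero $\theta$ satisfies $\operatorname{Corr}(\theta^{\mathsf T}X,\theta^{\mathsf T}Y)=2/\sqrt5$.

**Remark.** The constant is nearly optimal in every dimension. Let $\phi$ and $\Phi$ be the standard normal density and distribution function. The largest correlation between an exponential variable and a Gaussian is attained by the monotone coupling, and equals

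$$\rho_*=\mathbb E[-Z\log\Phi(-Z)]=\int_{\mathbb R}\frac{\phi(z)^2}{\Phi(-z)}\,dz\approx0.9032 .$$

So for a law with an exponential marginal, $4/5$ cannot be replaced by anything above $\rho_*^2\approx0.8158$. Also, "uncorrelated" cannot be replaced by "independent", because a bounded vector has no independent Gaussian summand.

### 4.1 Variance of Wasserstein Fits

Throughout, a nearest Gaussian is allowed to be degenerate.

**Corollary 1.1.** *For any $Q\succ0$, the covariance $\Sigma$ of any $W_Q$-nearest Gaussian to $\mu$ satisfies*

$$\operatorname{tr}Q(C-\Sigma)=\min_{\mathcal N}W_Q^2(\mu,\mathcal N)\le\tfrac15\operatorname{tr}Q(C-C\Lambda C).$$

*In particular, for a log-concave likelihood factor and a common cavity,*

$$\tfrac45\sigma_{\rm EP}^2\le\sigma_{\rm QP}^2\le\sigma_{\rm EP}^2,\qquad \tau_{\rm EP}\le\tau_{\rm QP}\le\tfrac54\tau_{\rm EP}.$$

*Proof.* A nearest Gaussian has mean $m$, so assume $m=0$. Let $(X,G)$ be an optimal coupling with it. Every multiple $tG$ is Gaussian, so the cost of $(X,tG)$ is minimized at $t=1$. This gives $\mathbb EX^{\mathsf T}QG=\operatorname{tr}Q\Sigma$, and the equality follows. The coupling of Theorem 1 gives the inequality.

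If the cavity has variance $v$, the tilted law is $(1/v)$-log-concave, and each method sets $\tau=\sigma^{-2}-1/v$. The first part gives $0\le\sigma_{\rm EP}^2-\sigma_{\rm QP}^2\le\frac15\sigma_{\rm EP}^4\tau_{\rm EP}\le\frac15\sigma_{\rm EP}^2$. Dividing by $\sigma_{\rm EP}^2\sigma_{\rm QP}^2$ gives $0\le\tau_{\rm QP}-\tau_{\rm EP}\le\tau_{\rm EP}/4$. ∎

### 4.2 Predictions

The next bound holds at all test inputs under one coupling. It vanishes wherever the data do not reduce the variance.

**Corollary 1.2.** *Consider a GP posterior with $K\succ0$ and a log-concave likelihood, and let $v(x)$ be its variance at $x$. The posterior process can be realized as $f=g+r$, where $g$ is a Gaussian process and $r$ is a centered process uncorrelated with $g$, such that whenever $k(x,x)>0$,*

$$\mathbb E\,r(x)^2\le\frac15\,v(x)\left(1-\frac{v(x)}{k(x,x)}\right).$$

*The same bound holds for every finite linear combination of function values, with its own posterior and prior variances.*

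*Proof.* Write $f(x)=b(x)^{\mathsf T}\mathbf f+f_\perp(x)$, where $b(x)=K^{-1}(k(x_i,x))_{i\le n}$. Under the posterior, $f_\perp$ remains a Gaussian process independent of $\mathbf f$. Apply Theorem 1 with $\Lambda=K^{-1}$, taking $(Y,R)$ independent of $f_\perp$. Set $g=b^{\mathsf T}Y+f_\perp$ and $r=b^{\mathsf T}R$.

Fix $x$, and assume $b=b(x)\ne0$, since otherwise $r(x)=0$ and $v(x)=k(x,x)$. Put $u=b^{\mathsf T}Cb$, $w=b^{\mathsf T}Kb$ and $c=\operatorname{Var}f_\perp(x)$. We have $u\le w$, because $C-CK^{-1}C\succeq0$. Cauchy–Schwarz gives $b^{\mathsf T}CK^{-1}Cb\ge u^2/w$. Therefore

$$5\,\mathbb E\,r(x)^2\le\frac uw(w-u)\le\frac{u+c}{w+c}(w-u).$$

This is the claim, as $v(x)=u+c$ and $k(x,x)=w+c$. Linear combinations are handled identically. ∎

### 4.3 A Converse to Gelbrich's Inequality

**Corollary 1.3.** *Let $\mu_1,\mu_2$ be log-concave, with means $m_i$ and covariances $C_i$. Put*

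$$F=\operatorname{tr}(C_1^{1/2}C_2C_1^{1/2})^{1/2},\qquad s=|m_1-m_2|^2+\operatorname{tr}C_1+\operatorname{tr}C_2 .$$

*Then*

$$s-2F\le W_2^2(\mu_1,\mu_2)\le s-2\kappa F$$

*with $\kappa=3/5$. If either law is Gaussian, one may take $\kappa=2/\sqrt5$.*

*Proof.* The lower bound is Gelbrich's [11]. By the singular value decomposition, choose orthogonal $O_1,O_2$ such that $M=O_1^{\mathsf T}C_1^{1/2}C_2^{1/2}O_2$ is diagonal and positive. Its trace is $F$. Write $X_i=m_i+C_i^{1/2}O_i\xi_i$ with $\xi_i$ isotropic and log-concave. Any coupling has cost $s-2\mathbb E\,\xi_1^{\mathsf T}M\xi_2$.

By Theorem 1 and the gluing lemma, we can take $\xi_i=Y+R_i$ with a common $Y\sim\mathcal N(0,\frac45I)$. Cauchy–Schwarz then gives

$$\mathbb E\,\xi_1^{\mathsf T}M\xi_2=\tfrac45F+\mathbb E\,R_1^{\mathsf T}MR_2\ge\tfrac35F .$$

If $\mu_2$ is Gaussian, take $\xi_2=\frac{\sqrt5}2Y$ instead. ∎

An exponential law and its reflection have maximal correlation $\pi^2/6-1\approx0.645$, so $3/5$ is also close to optimal.

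## 5 Balanced Transport

This section proves the result from which Theorem 1 follows. We first record what holds on average over directions, and then remove the average.

### 5.1 Review: The Trace Estimate

**Proposition 3.** *Let $T$ be the Brenier map of a $\Lambda$-log-concave law with covariance $C$. Then $B(T)$ is finite and, with $D=D(T)$,*

$$3\operatorname{tr}B(T)\le\operatorname{tr}(D-D\Lambda D).\tag{3}$$

*In particular, by (2), $\operatorname{tr}B(T)\le\frac25\operatorname{tr}C$.*

*Proof.* See Appendix A. ∎

Inequality (3) lets a few directions be entirely nonlinear, and says almost nothing about directions of small variance. Giving such a direction more weight in the cost changes the map, and may spoil another direction.

### 5.2 An Equilibrium Ground Metric

We treat the weight matrix as a system of prices, which rise in the directions where the desired inequality fails. The next lemma gives approximate equilibrium prices.

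**Lemma 1.** *Let $\Psi$ be a continuous map from positive definite to symmetric $n\times n$ matrices. Suppose that for some $b>0$ and all $A\succ0$,*

$$\operatorname{tr}(A\Psi(A))\ge0,\qquad \Psi(A)\preceq bI .$$

*Then for every $\varepsilon>0$ there is $A\succ0$ with $\Psi(A)\succeq-\varepsilon I$.*

*Proof.* For $0<\delta<1/n$, let $\Pi$ be the Frobenius projection onto the compact convex set $\mathcal K=\{A\succeq\delta I:\operatorname{tr}A=1\}$. By Brouwer's theorem, some $A\in\mathcal K$ satisfies $A=\Pi(A-\Psi(A))$. The variational inequality for $\Pi$ gives

$$\operatorname{tr}(A'\Psi(A))\ge\operatorname{tr}(A\Psi(A))\ge0\qquad\text{for all }A'\in\mathcal K .$$

For a unit vector $\theta$, take $A'=\delta I+(1-n\delta)\theta\theta^{\mathsf T}$. This yields $\theta^{\mathsf T}\Psi(A)\theta\ge-n\delta b/(1-n\delta)$. Now choose $\delta$ small. ∎

We apply the lemma to the Brenier maps of all the images $A^{1/2}X$, pulled back to the original coordinates. In those coordinates both sides of (3), including the quadratic term, are traces against $A$.

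**Theorem 2 (Balanced Transport).** *Let $\mu$ be $\Lambda$-log-concave on $\mathbb R^n$ with covariance $C$. There is a map $S$ with $S(Z)\sim\mu$ such that*

$$B(S)\preceq\tfrac25(C-C\Lambda C),\qquad D(S)\preceq\tfrac65C .$$

*Proof.* See Appendix B. ∎

*Proof of Theorem 1.* Let $X=S(Z)$ and $\Sigma=\frac45C+\frac15C\Lambda C$. The linear part $S_1(Z)$ is Gaussian with covariance $C_1=C_1(S)$, and $\operatorname{Cov}(X,S_1(Z))=C_1$. By Theorem 2,

$$C-C_1=\sum_{j\ge2}C_j(S)\preceq\tfrac12B(S)\preceq C-\Sigma .$$

Hence $C_1\succeq\Sigma\succ0$, and so $\Sigma-\Sigma C_1^{-1}\Sigma\succeq0$. Let $G$ be a centered Gaussian with this last covariance, independent of $Z$, and put

$$Y=m+\Sigma C_1^{-1}S_1(Z)+G .$$

Then $Y$ is Gaussian and $\operatorname{Cov}Y=\operatorname{Cov}(X,Y)=\Sigma$. The remainder $R=X-Y$ has the stated properties. ∎

### 5.3 Further Consequences

Polynomial maps of a Gaussian are a standard way to represent posteriors [9]. The degree needed for a given accuracy in every direction does not depend on the dimension or on the smoothness of the likelihood.

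**Corollary 2.1.** *For $p\ge1$, the polynomial map $P=\sum_{j\le p}S_j$ has the same mean as $S$ and satisfies*

$$\operatorname{Cov}\big(S(Z)-P(Z)\big)\preceq\frac{2}{5p(p+1)}(C-C\Lambda C).$$

*Proof.* For $j>p$ we have $j(j-1)\ge p(p+1)$. ∎

The matrix inequality also applies to non-Euclidean norms. For a normed space $E$, let $\mathsf K(E)$ be its Gaussian $K$-convexity constant. This is the norm of $S\mapsto S_1$ on $L^2(\gamma;E)$, maximized over the dimension of $\gamma$.

**Corollary 2.2.** *Let $X$ be a centered log-concave vector in $E=(\mathbb R^n,\|\cdot\|)$, and let $G\sim\mathcal N(0,\operatorname{Cov}X)$. Then*

$$\mathbb E\|G\|^2\le\tfrac54\,\mathsf K(E)^2\,\mathbb E\|X\|^2 .$$

*Proof.* Since $C_1(S)\succeq\frac45C$, the vector $S_1(Z)$ has the law of $\frac2{\sqrt5}G$ plus an independent centered Gaussian. Jensen's inequality gives $\frac45\mathbb E\|G\|^2\le\mathbb E\|S_1(Z)\|^2\le\mathsf K(E)^2\,\mathbb E\|X\|^2$. ∎

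By Pisier's theorem [18], $\mathsf K$ is bounded over the subspaces of any Banach space of nontrivial type. For these norms, the corollary removes the dependence on dimension from one side of the comparison in [2].

## 6 Counterexamples

### 6.1 The Euclidean Fit Can Collapse

By Corollary 1.1, every nearest Gaussian keeps four fifths of the total variance. It need not keep any fixed fraction in a given direction, even for a well-conditioned posterior. So Theorem 1 cannot be obtained simply by minimizing $W_2$.

**Theorem 3.** *For every $\varepsilon>0$ there is a GP classification problem, with a linear kernel, finitely many observations and the Heaviside or probit likelihood, with the following property. Let $\mu$ be the posterior law of the function values at the standard basis inputs $e_0,\dots,e_n$. Its covariance is within $\varepsilon$ of $\operatorname{diag}(\frac1{10},\frac45I_n)$ in operator norm. Yet every $W_2$-nearest Gaussian to $\mu$ gives $f(e_0)$ variance at most $\varepsilon$.*

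*Proof.* See Appendix C. ∎

### 6.2 Fixed Points of QP and EP

Zhang et al. [22, Section 4.3] prove that QP has the smaller predictive variances after one update from a common cavity. They report empirical support for the same ordering at fixed points. It does not hold in general.

**Theorem 4.** *There is a GP model with two observations and even, log-concave likelihood factors for which both EP and QP have fixed points, and the following holds. For any fixed point of each, there is a test input at which the QP predictive variance is strictly larger than that of EP.*

*Proof.* See Appendix D. ∎

## 7 Conclusions

Every log-concave posterior has a Gaussian component that carries at least four fifths of its variance in all directions at once. The covariance of this component is an explicit function of the prior and posterior covariances. The result limits how far a QP update can depart from an EP update, and gives a Wasserstein guarantee for every prediction. The Euclidean WD minimizer has no such directional guarantee.

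**Limitations and Future Work.** We have not determined the optimal fraction. It lies between $0.8$ and $\rho_*^2\approx0.8158$, and we conjecture that it equals $\rho_*^2$. The coupling is obtained nonconstructively. The Gaussian component is specified through the exact posterior moments, so errors in estimating those moments are additional. Likelihoods that are not log-concave, such as Student's $t$ and the square-link Poisson likelihood of [22], are not covered. Theorem 4 does not settle the fixed-point ordering for the probit likelihood specifically.

## A Proof of the Trace Estimate

### A.1 Smooth Targets

Suppose first that $\mu$ has density $e^{-U}$, with $U$ smooth and $0\prec\Lambda\preceq\nabla^2U\preceq\beta I$. Write $T=\nabla\varphi$ and $H=\nabla^2\varphi$. By Proposition 1(b), $H$ is smooth, and $H$ and $H^{-1}$ are bounded.

Subscripts on scalar functions denote derivatives, and $H^{ab}$ denotes the entries of $H^{-1}$. Derivatives of $U$ are evaluated at $T(z)$, and repeated indices are summed.

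The change of variables formula reads $\log\det H=U(T)-|z|^2/2+\text{const}$. Differentiating gives

$$H^{ab}\varphi_{abc}=U_aH_{ac}-z_c.\tag{4}$$

Define $Lu=H^{ab}u_{ab}-U_au_a$. By (4),

$$\partial_bH^{ab}=-H^{ac}\varphi_{cdb}H^{db}=-U_a+H^{ac}z_c .$$

So $Lu=(\partial_b-z_b)(H^{ab}u_a)$, and for smooth, compactly supported $w$,

$$\mathbb E[w\,Lu]=-\mathbb E[H^{ab}u_aw_b].\tag{5}$$

Differentiating (4) once more gives, with $L$ acting entrywise,

$$LH=\Gamma+H(\nabla^2U)H-I,\qquad \Gamma_{cd}=\operatorname{tr}(H^{-1}\partial_cH\,H^{-1}\partial_dH).\tag{6}$$

Let $\chi$ be a smooth, compactly supported cutoff. Multiply (6) by $\chi^2H^2$, take the trace and apply (5):

$$\mathbb E\,\chi^2\big[J+\operatorname{tr}(H^4\nabla^2U)\big]=\mathbb E\,\chi^2\operatorname{tr}H^2-2\,\mathbb E\big[\chi H^{cd}\chi_c\operatorname{tr}(H^2\partial_dH)\big],\tag{7}$$

where $J=\operatorname{tr}(H^2\Gamma)+H^{cd}\operatorname{tr}(\partial_c(H^2)\,\partial_dH)$.

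At a given point, choose orthonormal coordinates in which $H=\operatorname{diag}(\lambda_1,\dots,\lambda_n)$. Then

$$J=\sum_{a,b,c}\varphi_{abc}^2\left(\frac{\lambda_a^2}{\lambda_b\lambda_c}+\frac{\lambda_a}{\lambda_c}+\frac{\lambda_b}{\lambda_c}\right).$$

The tensor $\varphi_{abc}$ is symmetric, so each of the three ratios may be replaced by its average over permutations of $(a,b,c)$. For each ratio, the product over these permutations is $1$. The arithmetic–geometric mean inequality therefore gives $J\ge3|\nabla H|^2$, where $|\nabla H|^2=\sum\varphi_{abc}^2$.

Since $H$ and $H^{-1}$ are bounded, for any $\eta\in(0,1)$ the last term of (7) is at most $\eta\,\mathbb E\chi^2|\nabla H|^2+c_\eta\mathbb E|\nabla\chi|^2$ in absolute value, with $c_\eta$ independent of $\chi$. Absorb the first part on the left. Let $\chi\uparrow1$ with $\|\nabla\chi\|_\infty\to0$, and then let $\eta\to0$. We obtain

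$$3\,\mathbb E|\nabla H|^2+\operatorname{tr}(\Lambda\,\mathbb EH^4)\le\operatorname{tr}\mathbb EH^2 .$$

Here $\mathbb E|\nabla H|^2=\operatorname{tr}B(T)$ and $\mathbb EH^2=D$. Also $\mathbb EH^4-D^2=\mathbb E(H^2-D)^2\succeq0$. This proves (3) for smooth targets, and with (2) it gives $\operatorname{tr}B(T)\le\frac25\operatorname{tr}C$.

### A.2 General Targets

Given a $\Lambda$-log-concave $\mu$, multiply its density by $e^{-\delta|x|^2/2}$, normalize, and convolve with $\mathcal N(0,\delta I)$. The resulting law $\mu_\delta$ has a smooth potential $U_\delta$ with

$$0\prec\Lambda_\delta:=\big((\Lambda+\delta I)^{-1}+\delta I\big)^{-1}\preceq\nabla^2U_\delta\preceq\delta^{-1}I .$$

Indeed, $\nabla^2U_\delta$ equals $\delta^{-1}I$ minus $\delta^{-2}$ times the covariance of a $(\Lambda+\delta I+\delta^{-1}I)$-log-concave law. That covariance is at most $(\Lambda+\delta I+\delta^{-1}I)^{-1}$ by the Brascamp–Lieb inequality [4].

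As $\delta\to0$, we have $\Lambda_\delta\to\Lambda$ and $\mu_\delta\to\mu$ in $W_2$. By Proposition 1(a), the Brenier maps $T_\delta$ converge to $T$ in $L^2(\gamma)$. By A.1, $\operatorname{tr}B(T_\delta)$ is bounded. So the convergence holds in $W^{1,2}(\gamma)$, and $D(T_\delta)\to D(T)$. Fatou's lemma for the Hermite series gives $\operatorname{tr}B(T)\le\liminf\operatorname{tr}B(T_\delta)$. Hence (3) passes to the limit. ∎

## B Proof of Balanced Transport

### B.1 A Family of Transport Maps

Let $X\sim\mu$. For $A\succ0$, let $T^A$ be the Brenier map of the law of $A^{1/2}X$, and put $S^A=A^{-1/2}T^A$. Then $S^A(Z)\sim\mu$ for every $A$.

The law of $A^{1/2}X$ is $(A^{-1/2}\Lambda A^{-1/2})$-log-concave, and $C_j(T^A)=A^{1/2}C_j(S^A)A^{1/2}$. Writing $D_A=D(S^A)$, Proposition 3 becomes

$$\operatorname{tr}\Big(A\big[D_A-D_A\Lambda D_A-3B(S^A)\big]\Big)\ge0.\tag{8}$$

By Proposition 1(a), $A\mapsto T^A$ is continuous in $L^2(\gamma)$. The bound $\operatorname{tr}B(T^A)\le\frac25\operatorname{tr}(AC)$ is locally uniform in $A$. So $A\mapsto S^A$ is continuous in $W^{1,2}(\gamma)$.

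### B.2 Equilibrium

We do not know that $B(S^A)$ is continuous in $A$, so we truncate it. For an integer $N\ge1$, define

$$\Psi_N(A)=D_A-D_A\Lambda D_A-3\sum_{j\ge2}j\min(j-1,N)\,C_j(S^A).$$

The weights in the sum are at most $Nj$, so $\Psi_N$ is continuous. Truncation only decreases the subtracted matrix, so (8) gives $\operatorname{tr}(A\Psi_N(A))\ge0$. Dropping the term $-D_A\Lambda D_A\preceq0$ and expanding $D_A$ gives

$$\Psi_N(A)\preceq C_1(S^A)-\sum_{j\ge2}j\big(3\min(j-1,N)-1\big)C_j(S^A)\preceq C.\tag{9}$$

Lemma 1 therefore provides $A_N\succ0$ with $\Psi_N(A_N)\succeq-I/N$. Write $S^{(N)}=S^{A_N}$.

### B.3 Passage to the Limit

The matrices $A_N$ may degenerate, but the maps have a convergent subsequence. Taking traces in (9) shows that for $N\ge\ell\ge1$,

$$\sum_{j>\ell}j\operatorname{tr}C_j(S^{(N)})\le\frac{\operatorname{tr}C+n}{3\ell-1}.$$

All $S^{(N)}$ have the same $L^2(\gamma)$ norm, and polynomial maps of degree at most $\ell$ form a finite-dimensional space. A diagonal argument gives a subsequence along which every Hermite component converges. By the tail bound, this subsequence converges in $W^{1,2}(\gamma)$ to a map $S$. In particular $S(Z)\sim\mu$.

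Put $D=D(S)$. For fixed $\ell$, discard the terms $j>\ell$ from the subtracted sum in $\Psi_N(A_N)\succeq-I/N$ and let $N\to\infty$ along the subsequence. This gives $3\sum_{j\le\ell}j(j-1)C_j(S)\preceq D-D\Lambda D$. Letting $\ell\to\infty$,

$$3B(S)\preceq D-D\Lambda D.\tag{10}$$

### B.4 Replacing $D$ by the Covariance

By (10) and (2), $3B(S)\preceq D\preceq C+\frac12B(S)$. Hence $B(S)\preceq\frac25C$, and

$$C\preceq D\preceq\tfrac65C.\tag{11}$$

Moreover, (10) gives $D-D\Lambda D\succeq0$, that is, $\Lambda\preceq D^{-1}$. It remains to show that (11) and $0\preceq\Lambda\preceq D^{-1}$ imply

$$D-D\Lambda D\preceq\tfrac65(C-C\Lambda C).\tag{12}$$

We may assume $\Lambda\succ0$, by replacing it with $(1-t)\Lambda+tD^{-1}$ and letting $t\downarrow0$. For symmetric $M$ and any square matrix $P$, direct expansion gives

$$(I-P)M(I-P)^{\mathsf T}+P(\Lambda^{-1}-M)P^{\mathsf T}=M-M\Lambda M+(P-M\Lambda)\Lambda^{-1}(P-M\Lambda)^{\mathsf T}.$$

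Take $P=C\Lambda$. We use this identity first with $M=D$ and then with $M=C$. Since $D\preceq\frac65C$ and $0\preceq\Lambda^{-1}-D\preceq\Lambda^{-1}-C$,

$$\begin{aligned}D-D\Lambda D&\preceq(I-P)D(I-P)^{\mathsf T}+P(\Lambda^{-1}-D)P^{\mathsf T}\\&\preceq\tfrac65\big[(I-P)C(I-P)^{\mathsf T}+P(\Lambda^{-1}-C)P^{\mathsf T}\big]\\&=\tfrac65(C-C\Lambda C).\end{aligned}$$

This proves (12). Together, (10), (11) and (12) give Theorem 2. ∎

## C Proof of Collapse

Let $n\ge4$, and let $\mu_n$ be the standard Gaussian law of $(t,x)\in\mathbb R\times\mathbb R^n$ conditioned on the cone $\{t\ge|x|/2\}$. Let $G\sim\mathcal N(0,\frac45I_n)$, and let $\zeta_n$ be the law of $(|G|/2,G)$.

### C.1 The Cone Law Is Close to a Graph

We show that $W_2(\mu_n,\zeta_n)=O(n^{-1/2})$. The Mills ratio $M(r)=\Phi(-r)/\phi(r)$ satisfies $M'=rM-1$ and the classical bounds $r/(1+r^2)<M(r)<1/r$ for $r>0$. It follows that $|(\log M)'(r)|<1/r$ and that $rM(r)$ is increasing.

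Under $\mu_n$, the density of $x$ relative to the law of $G$ is proportional to $M(|x|/2)$. The density of $|x|$ is thus proportional to $r^{n-2}e^{-5r^2/8}$ times the increasing function $rM(r/2)$. So $|x|^2$ stochastically dominates $\frac45$ times a chi-squared variable with $n-1$ degrees of freedom, and

$$\mathbb E|x|^{-2}\le\frac{5}{4(n-3)} .$$

Since $|\nabla\log M(|x|/2)|\le1/|x|$, Proposition 2 shows that the laws of $x$ and $G$ are at distance $O(n^{-1/2})$.

Given $x$, the variable $u=t-|x|/2$ has density proportional to $e^{-u|x|/2-u^2/2}$ on $u>0$. It is stochastically dominated by an exponential variable of rate $|x|/2$. Hence $\mathbb Eu^2\le8\,\mathbb E|x|^{-2}=O(1/n)$. The map $x\mapsto(|x|/2,x)$ is $2$-Lipschitz, so the claim follows.

### C.2 Realization as a Classification Posterior

With the linear kernel, $f(a)=w^{\mathsf T}a$ for a standard Gaussian $w=(t,x)$. The coordinates of $w$ are the values $f(e_0),\dots,f(e_n)$.

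Choose a dense sequence $(\omega_i)$ in the unit sphere of $\mathbb R^n$. Observe the label $+1$ at the inputs $(1,\omega_i/2)$ for $i\le N$. With the Heaviside likelihood, the posterior is the prior conditioned on a polyhedral cone. These cones decrease to $\{t\ge|x|/2\}$, so by dominated convergence the posteriors converge to $\mu_n$ in $W_2$. For fixed $N$, multiplying the training inputs by a large constant makes the probit posterior arbitrarily close to the Heaviside one.

For either likelihood we can therefore find a posterior $\mu$ with $\eta:=W_2(\mu,\zeta_n)=O(n^{-1/2})$.

The covariance of $\zeta_n$ is $\operatorname{diag}(v_n,\frac45I_n)$, where $v_n=\frac14\operatorname{Var}|G|\to\frac1{10}$. The standard deviations of a unit linear functional under $\mu$ and $\zeta_n$ differ by at most $\eta$. This proves the statement about the covariance.

### C.3 The Nearest Gaussians

Center both laws, which does not increase their distance. The nearest Gaussians to $\mu$ are then centered. The law $\zeta_n$ becomes that of $(\psi(G),G)$, where $\psi(x)=(|x|-\mathbb E|G|)/2$ is even and $\frac12$-Lipschitz.

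Let $(Y_0,Y')$ be any centered Gaussian vector, coupled in any way with $G$. Its symmetry gives $\mathbb E[\psi(Y')Y_0]=0$. Therefore

$$2\,\mathbb E[\psi(G)Y_0]\le\mathbb E\big[|G-Y'|\,|Y_0|\big]\le\mathbb E|G-Y'|^2+\tfrac14\mathbb EY_0^2 .$$

Expanding the cost of the coupling now gives

$$\mathbb E(\psi(G)-Y_0)^2+\mathbb E|G-Y'|^2\ge v_n+\tfrac34\mathbb EY_0^2.\tag{13}$$

The Gaussian law of $(0,G)$ is within $\sqrt{v_n}$ of $\zeta_n$. By the triangle inequality, every nearest Gaussian to $\mu$ is within $\sqrt{v_n}+2\eta$ of $\zeta_n$. By (13), it satisfies

$$\tfrac34\mathbb EY_0^2\le4\eta\sqrt{v_n}+4\eta^2=O(n^{-1/2}).$$

Taking $n$ large proves Theorem 3. ∎

## D Proof of the Failure of Fixed-Point Ordering

Use the linear kernel on $\mathbb R^2$ with training inputs $(1,0)$ and $(1,1)$. Under the prior, $f_1$ and $f_2-f_1$ are independent standard Gaussians. Take the likelihood factors $e^{-|f_1|}$ and $e^{-\delta f_2^4}$, where $\delta>0$ will be small. The first two steps apply to both algorithms.

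**The means vanish.** Consider a fixed point, with cavities $\mathcal N(c_i,v_i)$ and marginal means $m_i$. By [4], the tilted variance is at most $v_i$. With (1), this gives $\tau_i\ge0$.

For fixed $v_i$, the tilted mean is an odd function of $c_i$. Its derivative is the tilted variance divided by $v_i$, which lies in $(0,1]$. So $a_i=(c_i-m_i)/v_i$ satisfies $a_im_i\ge0$.

Multiplying the cavity by its site shows that $a_i=\tau_im_i-\nu_i$. The equation $(K^{-1}+\operatorname{diag}\tau)m=\nu$ therefore reads $K^{-1}m=-a$. Hence $m^{\mathsf T}K^{-1}m\le0$. This forces $m=0$, and then $c=\nu=0$.

**Fixed points exist.** Let $s_i(v)$ be the variance of the projection of the $i$th tilted law when the cavity is $\mathcal N(0,v)$. It is continuous in $v$ by (1), and $0<s_i(v)\le v$ by Corollary 1.1 and [4]. The fixed-point equations reduce to

$$\tau_i=\frac1{s_i(v_i)}-\frac1{v_i},\qquad v_1=\frac{1+\tau_2}{1+2\tau_2}\in[\tfrac12,1],\qquad v_2=1+\frac1{1+\tau_1}\in[1,2].$$

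Composing them gives a continuous map from $[\frac12,1]$ to itself in the variable $v_1$. This map has a fixed point.

**Comparison.** Under $\mathcal N(0,v)$ we have $\operatorname{Cov}(f^2,f^4)=12v^3$. So for EP, uniformly in $v\in[1,2]$,

$$s_2(v)=v-12\delta v^3+O(\delta^2).$$

By (1) and Proposition 2, the QP value differs from this by at most $v^2\,\mathbb E_{\widetilde q}(4\delta f^3)^2=O(\delta^2)$. Thus for both algorithms, $\tau_2=12\delta v_2+O(\delta^2)$.

As $\delta\to0$, uniformly over fixed points, it follows that $v_1\to1$ and $v_2\to1+s_1(1)$. Consequently

$$\tau_2/\delta\longrightarrow12\big(1+s_1(1)\big).$$

The law proportional to $e^{-|f|-f^2/2}$ is not Gaussian, so (1) gives $s_1^{\rm QP}(1)<s_1^{\rm EP}(1)$. For small $\delta$, therefore, $\tau_2^{\rm QP}<\tau_2^{\rm EP}$.

The approximate posterior covariances are $\Sigma=(K^{-1}+\operatorname{diag}\tau)^{-1}$. The ordering $\Sigma_{\rm QP}\preceq\Sigma_{\rm EP}$ would force $\tau_2^{\rm QP}\ge\tau_2^{\rm EP}$, so it fails. Some linear combination of $f_1$ and $f_2$ thus has strictly larger variance under QP. For this kernel, every such combination is the value of $f$ at a test input. ∎
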